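# A Parameterized Approximation Scheme for Pessimistic Interdiction of Active Special Arcs in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pessimistic interdiction problem of Lopes da Silva, Sharkey, and Song (2025), a leader with budget $R$ minimizes the number of special arcs that a follower can use in a maximum flow. Their tailored method is exact when the special arcs all touch the source or all touch the sink. We allow special arcs anywhere in an acyclic network. The leader removes capacity in integer units, which is their model when all capacities are one. We give a randomized algorithm that runs in time $2^{O(R^4/\varepsilon)}$ times a fixed polynomial and leaves at most $1+\varepsilon$ times the optimal number of active special arcs. It spends at most $2\Lambda R$, where $\Lambda$ is the largest cost of removing one unit from every capacitated arc of a path. Unless Clique has a randomized fixed-parameter algorithm, the dependence on $\Lambda$ cannot be made sublinear. If the only capacitated arcs are nonspecial source and sink arcs of unit cost, the algorithm spends at most $R$.

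**Keywords:** bilevel optimization • network interdiction • parameterized approximation • computational complexity

## 1. Introduction

A follower sends a maximum flow through a network, and a leader wants few arcs of a special set to be *active*, that is, to carry flow. Lopes da Silva et al. (2025) introduced this problem to model the disruption of trafficking networks. In its pessimistic variant, the follower breaks ties against the leader. They proved that if all special arcs leave the source, or all enter the sink, then a special arc is active exactly when it lies on a source–sink path. The problem then reduces to classical maximum flow interdiction. For other networks that reduction is only a heuristic, and their exact formulations exceeded a two-hour limit on some instances with 22 nodes.

In general networks, the leader can steer the follower away from an arc without disconnecting it. Consider arcs $(s,1)$, $(s,2)$, $(1,t)$, $(2,t)$ with capacities $2,1,1,1$, and an uncapacitated special arc $(1,2)$. Some maximum flow uses the special arc. If the leader lowers the capacity of $(s,1)$ to one, no maximum flow uses it, although it still lies on an $s$–$t$ path. If the leader also removes $(1,t)$, it becomes active again. The objective is therefore neither a connectivity measure nor monotone.

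Enumerating all plans for a network with $m$ arcs takes time $m^{O(R)}$. We ask whether steering can be optimized in time $g(R)$ times a polynomial whose degree does not depend on $R$. Our contributions concern acyclic networks in which capacity is removed in integer units.

1. We give a randomized algorithm with running time $2^{O(R^4/\varepsilon)}$ times a fixed polynomial. Its plan has value at most $1+\varepsilon$ times the optimum for budget $R$, and costs at most $2\Lambda R$ (Theorem 3). With unit costs, $\Lambda$ is at most the number of arcs on a longest path. To our knowledge, this is the first guarantee beyond enumeration for special arcs in arbitrary positions.
2. If the only capacitated arcs are nonspecial source and sink arcs of unit cost, the plan costs at most $R$. This case is exactly solvable in randomized fixed-parameter time when the optimal value is a second parameter (Corollary 1). It contains Directed Feedback Vertex Set.
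3. Even with unit capacities and costs, no fixed-parameter algorithm can have a budget sublinear in $\Lambda$, unless Clique has a randomized fixed-parameter algorithm. The least budget that deactivates all special arcs is also NP-hard to approximate within $m^{1-\delta}$ (Theorem 1).

Section 2 reviews related work, and Section 3 states the problem. Section 4 proves the lower bound and the structural lemmas. Section 5 presents the algorithm, and Section 6 concludes.

## 2. Literature Review

### 2.1. Network Interdiction

In classical flow interdiction, the leader minimizes the maximum flow value by reducing capacities (McMasters and Mustin 1970) or deleting arcs (Wood 1993). Burch et al. (2003) give a bicriteria approximation, and Chestnut and Zenklusen (2017) study hardness and approximation within the budget. Zhou et al. (2026) identify submodular and supermodular cases. Hayrapetyan et al. (2005) give a bicriteria approximation for minimizing the source side of a budgeted cut, which is the objective that arises when all special arcs enter the sink. All of these objectives are monotone in the interdiction. Steering is closer to the partial inverse minimum cut problem, which Gassner (2010) proved strongly NP-hard.

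### 2.2. Parameterized Cut Problems

The closest algorithms are those for Directed Feedback Vertex Set (Chen et al. 2008), its subset version (Chitnis et al. 2015, Lokshtanov et al. 2021), and cuts with ordered terminals (Erbacher et al. 2014). There, deletions destroy paths or cycles of a fixed digraph. Here, the relevant digraph is the follower's residual network, which changes with the interdiction.

We borrow four ideas. Important cuts are due to Marx (2006), with the counting bound of Chen et al. (2009). Improving a known solution follows iterative compression (Reed et al. 2004). Ordering residual components goes back to Picard and Queyranne (1980). Lemma 6 is a form of the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001).

## 3. Problem Statement

Let $G=(N,A)$ be an acyclic network with source $s$, sink $t$, and special arcs $\mathcal A\subseteq A$. Parallel arcs are allowed, and no arc enters $s$ or leaves $t$. Each capacity $u_e$ is a positive integer or infinite, and the maximum flow value $F$ is finite. Each *capacitated* arc, meaning one with $u_e<\infty$, has a positive integer unit cost $r_e$.

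A *plan* $\gamma$ removes an integer amount $\gamma_e\in[0,u_e]$ from each capacitated arc, at cost $\sum_e r_e\gamma_e$. Arcs left with no capacity are deleted. Let $\Phi(\gamma)$ be the largest number of special arcs with positive flow in a maximum flow of the resulting network, where fractional flows are allowed. Define

$$\mathrm{OPT}(R)=\min\Big\{\Phi(\gamma):\sum_e r_e\gamma_e\le R\Big\}.$$

Let $\Lambda$ be the largest sum of $r_e$ over the capacitated arcs of a directed path. The network is *terminal-capacitated* if every capacitated arc is nonspecial, has $r_e=1$, and leaves $s$ or enters $t$.

Write $G(x)$ for the residual network of $x$. A special arc is *usable* for $x$ if $G(x)$ has a path from its head to its tail. In particular, a special arc with positive flow is usable. The next fact underlies Section 4.2 of Lopes da Silva et al. (2025).

**Lemma 1.** *If $x$ is a maximum flow after the plan $\gamma$, then $\Phi(\gamma)$ is the number of special arcs usable for $x$.*

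**Proof.** Maximum flows differ from $x$ by circulations in $G(x)$. Hence an empty arc is positive in some maximum flow exactly when it lies on a residual cycle. Averaging one maximum flow for each usable arc makes all of them positive at once. □

## 4. Theoretical Analysis

We first show what cannot be achieved. We then introduce a relaxation and prove the structural facts needed to solve it.

### 4.1. Complexity Analysis

**Theorem 1.** *The following hold for acyclic networks with unit capacities and unit costs.*

*(a) Let $g,h,\psi$ be computable functions with $\psi(\Lambda)=o(\Lambda)$. Suppose that, whenever $\mathrm{OPT}(R)=0$, a randomized algorithm with running time $g(R)m^{O(1)}$ finds with probability at least $2/3$ a plan with $\Phi=0$ and cost at most $h(R)\psi(\Lambda)$. Then Clique has a randomized fixed-parameter algorithm.*

*(b) For every fixed $\delta>0$, it is NP-hard to approximate the least cost of a plan with $\Phi=0$ within a factor $m^{1-\delta}$.*

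**Proof.** In Multicolored Clique, a graph on $n$ vertices is partitioned into independent sets $V_1,\dots,V_k$, and we ask for a $k$-clique. This problem is NP-hard and is equivalent to Clique under parameterized reductions (Cygan et al. 2015). For a positive integer $L$, construct the following arcs.

- For each $j$ and $v\in V_j$, add paths $s,v^1,t$ and $s,v^2,t$, and arcs $(v^1,g_j)$ and $(h_j,v^2)$.
- For each $j$, add $(g_j,p_0)$ and $(p_L,h_j)$.
- For $i=1,\dots,L$, add a *guard*. It consists of $k$ parallel arcs $(p_{i-1},p_i)$, a path $s,a_i,b_i,t$, and special arcs $(a_i,p_{i-1})$ and $(p_i,b_i)$.
- For each ordered pair of distinct nonadjacent vertices $v,w$, add $L$ parallel special arcs $(v^1,w^2)$.

The network is acyclic, with $\Lambda=L+6$ and $m=O(Ln^2)$.

Suppose there is a clique. Delete $(v^1,t)$ and $(s,v^2)$ for each clique vertex $v$, at total cost $2k$. For the clique vertex $v\in V_j$, send one unit along $s,v^1,g_j,p_0,\dots,p_L,h_j,v^2,t$. Saturate the paths $s,a_i,b_i,t$, and both two-arc paths of every other vertex. Order the nodes as follows:

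$$s;\ \text{other }v^2;\ \text{clique }v^1;\ \text{all }g_j;\ p_0,a_1,b_1,p_1,\dots,a_L,b_L,p_L;\ \text{all }h_j;\ \text{clique }v^2;\ \text{other }v^1;\ t.$$

Every remaining arc is either forward and saturated, or backward and empty. The flow is therefore maximum, and $\Phi=0$ by Lemma 1.

Conversely, suppose that fewer than $L$ deletions give $\Phi=0$. Take an integral maximum flow. It avoids the special arcs, so the same amount $\varphi$ passes through each step of $p_0,\dots,p_L$. Some guard $i$ is intact, and its path $s,a_i,b_i,t$ is saturated by maximality. If $\varphi<k$, we could reroute that unit along $a_i,p_{i-1},p_i,b_i$ and activate special arcs. Thus $\varphi=k$.

Each $g_j$ therefore receives a unit from some $v_j^1$, and each $h_j$ sends a unit to some $w_j^2$. If $v_i$ and $w_j$ were distinct and nonadjacent, a surviving special arc $(v_i^1,w_j^2)$ could take over one unit from the route through $p_0,\dots,p_L$. Hence $v_j=w_j$ for all $j$, and these vertices form a clique.

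For (a), choose $L>h(2k)\psi(L+6)$, which can be done as a computable function of $k$. For (b), let $L$ be a sufficiently large fixed power of $n$. □

**Remark 1.** Terminal-capacitated networks contain Directed Feedback Vertex Set. Given a digraph and a bound $k$, subdivide its arcs so that every cycle has more than $2k$ vertices. Create a path $s,v^1,v^2,t$ for each vertex $v$, and a special arc $(v^1,w^2)$ for each arc $(v,w)$. Source and sink arcs have capacity one, and the other arcs are uncapacitated.

Deleting both terminal arcs of every vertex in a feedback vertex set gives $\Phi=0$. Conversely, take a plan of cost at most $2k$ with $\Phi=0$, and suppose some cycle has no vertex that lost both arcs. If a vertex of the cycle lost its source arc, then so did its predecessor, since otherwise the special arc between them could be used. This would propagate around the cycle and exceed the budget. Sink arcs are symmetric. So the cycle is intact and its special arcs are usable, a contradiction.

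### 4.2. A Relaxation by Pseudoflows

An instance of the relaxation is a loopless digraph $G=(N,A)$, possibly cyclic, with positive integer capacities, special arcs, and supplies $d\in\mathbb Z^N$. A *pseudoflow* is an integer vector $0\le x\le u$. Let $\partial x(v)$ be its net outflow at $v$, and put

$$y_x=\partial x-d,\qquad \mathrm{def}(x)=\sum_v\max\{y_x(v),0\}.$$

We call $\mathrm{def}(x)$ the *deficit* of $x$. A node is a *deficit node* if $y_x(v)>0$ and a *surplus node* if $y_x(v)<0$. Given $k$, the *relaxed problem* is to minimize the number of usable special arcs subject to $\mathrm{def}(x)\le k$.

Let $\rho_x(S)$ be the residual capacity leaving $S\subseteq N$, and call $S$ *closed* for $x$ if $\rho_x(S)=0$. The function $f(S)=u(\delta^+(S))-d(S)$ is submodular, and every pseudoflow satisfies

$$f(S)=\rho_x(S)+y_x(S).\tag{1}$$

A *component order* for $x$ lists the strongly connected components of $G(x)$ so that every prefix is closed. An unusable special arc is empty, so its head lies in a strictly earlier component than its tail.

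To *remove* a set $P$, we saturate the arcs leaving $P$, empty the arcs entering $P$, and delete $P$. We then add to each remaining $d(v)$ the capacity of the arcs from $P$ to $v$. An arc is *present* while both its ends remain. The new data satisfy

$$f'(S)=f(S\cup P)-f(P),\qquad d'(N\setminus P)=d(N)+f(P).\tag{2}$$

Restricting a pseudoflow to the new instance increases no $y_x(v)$ and makes no new arc usable. We use this fact repeatedly.

Fix an integer $K>k$. All instances analyzed below satisfy $d(N)\le K-k$. For a pseudoflow with deficit at most $k$, the total surplus is $\mathrm{def}(x)+d(N)$. If such a pseudoflow exists, it follows that

$$\text{its total surplus is at most }K,\qquad f(S)\ge-K\ \text{ for all }S,\qquad d(N)\ge-k.\tag{3}$$

### 4.3. Properties of Critical Sets

A nonempty set $D$ is *critical* if $f(D)\le0$ and $f(S)>f(D)$ for every nonempty $S\subsetneq D$. Critical sets can be removed without creating deficit.

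**Lemma 2.** *If $D$ is critical, one can compute in polynomial time a pseudoflow for which $D$ is closed and contains no deficit node.*

**Proof.** Among the pseudoflows for which $D$ is closed, minimize the deficit in $D$. This is a flow problem. Suppose a deficit node remains in $D$, and let $S$ consist of the nodes of $D$ that cannot reach one. Then $S$ is closed, and by minimality it contains all surplus nodes of $D$. By (1), $f(S)<f(D)$. This is impossible whether or not $S$ is empty. □

**Lemma 3.** *Let $D$ be critical, and remove a set $P$ with $D\not\subseteq P$. Then $D\setminus P$ is critical. If $P$ meets $D$, or some arc goes from $D$ to $P$, then $f'(D\setminus P)<0$.*

**Proof.** For $S\subsetneq D\setminus P$, submodularity and (2) give

$$f'(D\setminus P)-f'(S)\le f(D)-f\big(S\cup(D\cap P)\big).$$

The right side is negative unless $S$ and $D\cap P$ are both empty. In that case it equals $f(D)\le0$, and the inequality is strict if an arc joins $D$ to $P$. □

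**Lemma 4.** *Let $\mathrm{def}(x)\le k$, and let $e_1,\dots,e_p$ be special arcs that are unusable for $x$. Suppose each $e_i$ has a critical set $D_i$ that contains its tail and the tail of no other $e_j$. Then $p\le2K$.*

**Proof.** Each $D_i$ contains a surplus node. Otherwise, by (1), $D_i$ is closed and $y_x=0$ on it. The nodes reachable from the head of $e_i$ would then form a nonempty proper subset of $D_i$ with $f=0$, contradicting criticality.

By (3), at most $K$ of the sets $D_i$ are therefore disjoint from all earlier ones. Add the sets one at a time to their union $U$. A disjoint set does not increase $f(U)$. Any other $D_i$ meets $U$ in a nonempty proper subset of $D_i$, so

$$f(U\cup D_i)\le f(U)+f(D_i)-f(U\cap D_i)\le f(U)-1.$$

By (3), this happens at most $K$ times. □

### 4.4. An Exchange Argument

We next show where deficit can be spent when no critical set is safe to remove. Let $\bar x$ and $x^*$ be pseudoflows with deficit at most $k$. The algorithm will know $\bar x$, whereas $x^*$ appears only in the analysis. Put $H=G(\bar x)$ and $T=\{v:y_{\bar x}(v)\ne0\}$. By (3), $|T|\le2K$.

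Let $\mathcal B$ and $\Omega$ be sets of special arcs that contain all arcs usable for $\bar x$ and for $x^*$, respectively. Let $Y_0$ be a set of special arcs, disjoint from $\Omega$, such that

$$\text{every nonempty set with }f\le0\text{ contains the tail of an arc of }Y_0.\tag{4}$$

Let $X$ be a nonempty node set containing $T$ and the heads of the arcs of $Y_0$. Fix a component order for $x^*$, and define:

- $S$, the shortest prefix that meets $X$, and $Q$, the preceding prefix, possibly empty;
- $\Omega'$, the union of $\Omega$ with the arcs of $\mathcal B$ that have an end in $Q$;
- $C$, the set of nodes reachable from $X\cap S$ in $H[S]$;
- $\Gamma$, the set of special arcs outside $\Omega'$ whose tails lie in $C$.

**Lemma 5.**

*(a) Every special arc outside $\Omega$ with tail in $S$ has its head in $Q$. Moreover, $\Gamma\cap\mathcal B=\emptyset$, $f$ is positive on the nonempty subsets of $S$, and $\rho_{\bar x}(S)\le2K$.*

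*(b) There is a node $a\in X$ with the following property. After $d(a)$ is raised by one, some pseudoflow has deficit at most $\mathrm{def}(x^*)-1$ and has all its usable special arcs in $\Omega'\cup\Gamma$.*

*(c) Let $\emptyset\ne Q'\subseteq Q$ have no arc of $H$ going to $Q\setminus Q'$, and put $c=\rho_{\bar x}(Q')$. Then $1\le c\le\mathrm{def}(x^*)$. After any $J\supseteq Q'$ is removed, some pseudoflow has deficit at most $\mathrm{def}(x^*)-c$ and has all its usable special arcs in $\Omega'$.*

**Proof.** (a) The head of an unusable arc lies in an earlier component than its tail, which proves the first claim. It follows that $\Gamma\cap\mathcal B=\emptyset$. Since $Q$ avoids $X$, no arc of $Y_0$ has its tail in $S$, and (4) gives positivity. Finally, (1) and (3) give $\rho_{\bar x}(S)=y_{x^*}(S)-y_{\bar x}(S)\le k+K$.

For the other parts, regard $z=x^*-\bar x$ as a nonnegative flow on the arcs of $H$. If a set is closed for $x^*$, then $z$ saturates the arcs of $H$ leaving it and sends nothing into it.

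We use the following operation. Let $U$ avoid $T$ and receive no flow of $z$. *Reset* $x^*$ to $\bar x$ on all arcs inside $U$, and on any chosen arcs between $U$ and its complement. Before the reset, the deficit in $U$ is at least the amount of $z$ leaving $U$. Afterward, it equals the part of that amount that was kept. The deficit outside $U$ grows by at most the part that was canceled. Thus a reset does not increase the deficit.

(b) Let $U=S\setminus C$. This set avoids $T$. It receives no flow of $z$, because $S$ is closed for $x^*$ and $H$ has no arc from $C$ to $U$. Reset the arcs inside $U$ and those between $U$ and $C$. Both $C$ and $S$ are closed for the resulting pseudoflow.

The nodes now reachable from $X\cap S$ form a nonempty closed subset of $C$. By (a) and (1), this subset contains a deficit node $v$. Push one unit to $v$ along a residual path from some $a\in X\cap S$, and raise $d(a)$ by one. The deficit falls by one, and $C$ and $S$ remain closed.

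Consider an arc outside $\Omega$ that is now usable, together with a residual path from its head to its tail. If its tail were outside $S$, the whole path would lie outside $S$, where nothing changed. This is impossible. If its tail is in $C$, the arc belongs to $\Omega'\cup\Gamma$. If its tail is in $U$, then its head is in $Q$, and the path stays in $S$ and avoids $C$. The path is thus a path of $H$, so the arc lies in $\mathcal B$ and hence in $\Omega'$.

(c) Since $Q'$ avoids $T$, we have $c=f(Q')\ge1$. Reset the arcs inside $Q$ only. Each node of $Q$ now has deficit equal to the capacity of the arcs of $H$ from it to $N\setminus Q$. The deficit in $Q'$ is therefore exactly $c$, and removing $J$ eliminates it.

The set $Q$ remains closed, so any usable arc outside $\Omega$ has its tail in $Q$. By (a), its head is also in $Q$. The residual path between them then lies in $H[Q]$, so the arc belongs to $\Omega'$. □

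## 5. A Parameterized Approximation Scheme

The algorithm builds a pseudoflow by removing node sets one after another. It removes critical sets for free, unless a randomly sampled special arc forbids this. When it is stuck, it guesses one of the two moves provided by Lemma 5.

### 5.1. Two Known Tools

A *$q$-sample* of a set contains each element independently with probability $q\in(0,1)$.

**Lemma 6.** *Suppose each subset $Y$ of a finite set $\Pi$ is assigned a set $V(Y)\subseteq\Pi\setminus Y$. Call $e\in Y$ essential if $e\in V(Y\setminus\{e\})$. If every $Y$ has at most $D$ essential elements, then a $q$-sample $Y$ satisfies $\mathbb E|V(Y)|\le D/q$.*

**Proof.** For each $e$, we have $\Pr[e\text{ is essential}]=\frac q{1-q}\Pr[e\in V(Y)]$. Sum over $e$. □

Consider a digraph with positive integer or infinite capacities, a source, and a set of sinks. Call a node set *rooted* if it contains the source and no sink, and all its nodes are reachable from the source inside it. Its *capacity* is that of the arcs leaving it. A rooted set is *important* if every rooted proper superset has larger capacity.

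**Lemma 7** (Marx 2006, Chen et al. 2009; see Cygan et al. 2015, Chapter 8, for digraphs). *There are at most $4^W$ important sets of capacity at most $W$. They can be listed in time $4^W$ times a polynomial in $W$ and the size of the digraph.*

The usual statement has unit capacities. Our version follows by replacing each arc $e$ with $\min\{u_e,W+1\}$ parallel arcs.

### 5.2. Peeling

Number the nodes $1,\dots,|N|$, and let $Y$ be a set of special arcs.

**Algorithm 1** (Peel($Y$))

1. Consider the nonempty node sets that contain no tail of a present arc of $Y$. Choose one, $D$, that minimizes $f(D)$, breaking ties by the least value of $\sum_{v\in D}2^v$.
2. If no such set exists or $f(D)>0$, stop.
3. Fix the flow inside $D$ by Lemma 2, remove $D$, and return to Step 1.

Every removed set is critical. Step 1 takes polynomial time: for each node, a minimum cut computation gives the inclusion-minimal minimizer containing it, and $D$ is one of these sets. We say that peeling *exposes* a special arc if the arc is present when its tail is removed.

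**Lemma 8.** *Let $\mathrm{def}(x^*)\le k$, and let $\Omega$ contain all special arcs usable for $x^*$. If $Y$ is a $q$-sample of the special arcs outside $\Omega$, then Peel($Y$) exposes at most $4K^2/q$ arcs outside $\Omega$ in expectation.*

**Proof.** Let $V(Y)$ be the set of exposed arcs outside $\Omega$. We bound the number of essential arcs for a fixed $Y$.

If $e$ is essential, the runs on $Y$ and $Y\setminus\{e\}$ differ. At their first difference, $e$ is present. The latter run then chooses a critical set $D_e$ that contains the tail of $e$ and no tail of another present arc of $Y$. *Mark* $e$ at that moment in the run on $Y$.

While $e$ remains present, what is left of $D_e$ is critical by Lemma 3. By Lemma 4, at most $2K$ marked arcs are present at any time.

A marked arc $e$ can disappear only in a step that removes its head and keeps its tail. After that step, what is left of $D_e$ contains no tail of a present arc of $Y$, and it has $f<0$ by Lemma 3. The next step therefore removes a set with $f<0$.

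By (2), each such removal lowers $d(N)$, and peeling never raises it. Since $-k\le d(N)\le K-k$, there are at most $K$ such removals. Hence at most $2K^2$ marked arcs disappear, and at most $2K$ remain at the end. Apply Lemma 6. □

### 5.3. The Cut Step

Lemma 5(c) concerns a set $Q'$ that the algorithm does not know. We find a superset of it at no greater cost. Given a node $a$ and a set $Y'$ of special arcs, construct the *doubled network* as follows.

- Take two copies of $H$, and multiply the capacities in the second copy by $3K$.
- For each $(i,j)\in Y'\setminus\mathcal B$, add an uncapacitated arc from the first copy of $i$ to the second copy of $j$.
- The source is the first copy of $a$. The sinks are the second copies of the nodes of $T$ and of the ends of the arcs in $Y'\cap\mathcal B$.

For a rooted set $Z$, let $J(Z)$ be the set of nodes whose second copies lie in $Z$. It avoids $T$.

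**Lemma 9.** *In the setting of Section 4.4, suppose $|\Gamma|\ge1/q$. Let $Y'$ be a $q$-sample of the special arcs outside $\Omega'$. With probability at least $1/4$, there are a node $a\in X$, a set $Q'$ as in Lemma 5(c), and an important set $Z$ of capacity at most $5K^2$ such that $J=J(Z)$ satisfies:*

*(i) $J\supseteq Q'$ and $\rho_{\bar x}(J)\le\rho_{\bar x}(Q')$;*

*(ii) at most $20K^2/q$ arcs of $\mathcal B\setminus\Omega'$ have an end in $J$.*

**Proof.** With probability more than $1/2$, the set $Y'\setminus\mathcal B$ contains an arc of $\Gamma$. Fix such an outcome of $Y'\setminus\mathcal B$. Choose $a\in X\cap S$ that reaches the tail of this arc in $H[S]$, and let $C_a$ be the set of all nodes that $a$ reaches in $H[S]$.

By Lemma 5(a), the arcs of $Y'\setminus\mathcal B$ with tails in $C_a$ have their heads in $Q$. Let $Q'$ be the set of nodes reachable from these heads in $H[Q]$, and put $c=\rho_{\bar x}(Q')$. The first copy of $C_a$ and the second copy of $Q'$ together form a set $Z^*$. It is rooted for every outcome of $Y''=Y'\cap\mathcal B$, because no arc of $Y''$ has an end in $Q$. Arcs of $H$ leaving $C_a$ also leave $S$, so the capacity of $Z^*$ is at most $2K+3Kc\le5K^2$.

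Let $\hat Z$ be the largest source side of a minimum cut separating $Z^*$ from the sinks. Let $Z$ be the part of $\hat Z$ reachable from the source inside $\hat Z$. Then $Z\supseteq Z^*$, and $Z$ is also a minimum cut. Any rooted superset of no greater capacity lies in $\hat Z$, and hence in $Z$. So $Z$ is important. Moreover,

$$3K\rho_{\bar x}(J)\le2K+3Kc,$$

which gives (i) by integrality.

For (ii), apply Lemma 6 to $Y''$, which is independent of $Y'\setminus\mathcal B$. Let $V(Y'')$ consist of the arcs of $\mathcal B\setminus\Omega'$ with an end in $J$. An integral maximum flow from $Z^*$ ends at no more than $5K^2$ sinks. The head of each arc leaving $\hat Z$ has a residual path to a sink, and we select one such sink per arc. Together with $T$, at most $10K^2$ arcs of $Y''$ account for all these sinks.

Suppose we drop any other arc $e$ from $Y''$. The flow remains feasible and maximum. The heads of the arcs leaving $\hat Z$ still have residual paths to sinks, so they lie on the sink side of every minimum cut. The new set $Z$ therefore stays inside the old $\hat Z$, and $e$ is not essential. Thus $\mathbb E|V(Y'')|\le10K^2/q$, and Markov's inequality gives (ii) with probability at least $1/2$. □

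### 5.4. Solving the Relaxed Problem

Set $K=2k+|d(N)|+1$, using the initial supplies. Let $\bar x$ be a pseudoflow with deficit at most $k$, let $\mathcal B$ be its set of usable special arcs, and put $b=|\mathcal B|$. For $\eta\in(0,1/2]$, define

$$\beta=2+\Big\lfloor\frac{\eta b}{30K^3}\Big\rfloor,\qquad q=\frac1\beta.$$

Below, $H$ and $T$ refer to the restriction of $\bar x$ to the current instance. Samples are drawn independently from the present special arcs.

**Algorithm 2** (Trial)

Set $\sigma=0$, and perform the following stage at most $k+1$ times.

1. Draw a $q$-sample $Y$ and run Peel($Y$). If no node remains, return the pseudoflow assembled during the removals.
2. Find an inclusion-minimal set $Y_0$ of present arcs of $Y$ that satisfies (4).
3. Let $X$ consist of $T$, the heads of the arcs of $Y_0$, and a random end of a uniformly random present arc of $\mathcal B$, if there is one. Choose $a\in X$ uniformly.
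4. Do one of the following, each with probability $1/2$.
   - *Supply step.* Increase $d(a)$ and $\sigma$ by one.
   - *Cut step.* Draw a $q$-sample $Y'$. Choose uniformly an important set $Z$ of capacity at most $5K^2$ in the doubled network, and put $J=J(Z)$. Add $\rho_{\bar x}(J)$ to $\sigma$, fix the flow inside $J$ to $\bar x$, and remove $J$.

The trial fails if $\sigma$ exceeds $k$, if a cut step finds no important set, or if the stages run out.

The set $X$ is nonempty, because $T=\emptyset$ implies $f(N)=0$ and hence $Y_0\ne\emptyset$. By (1) and (2), $d(N)$ exceeds its initial value by at most $\sigma$. Thus $d(N)\le K-k$ holds as long as the trial has not failed.

**Lemma 10.** *Let $\ell$ be the optimal value of the relaxed problem. Every pseudoflow returned by a trial has deficit at most $k$. With probability at least $2^{-O(K^4/\eta)}$, a trial returns one with at most $\ell+\eta b+61K^3$ usable special arcs.*

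**Proof.** Peeling creates no deficit with respect to the current supplies. A cut step creates deficit exactly $\rho_{\bar x}(J)$, because $J$ avoids $T$. Each supply step accounts for at most one more unit with respect to the initial supplies. The total is at most $\sigma\le k$.

Every prefix of the sequence of removed sets is closed for the returned pseudoflow. A usable special arc is therefore of one of three kinds:

- it was exposed by peeling;
- it belongs to $\mathcal B$ and was present when a cut step removed its tail;
- it is an arc of $H$ leaving the set $J$ of a cut step.

There are at most $k$ arcs of the third kind.

For the probability bound, we maintain a pseudoflow $x^*$ of the current instance with $\sigma+\mathrm{def}(x^*)\le k$. We also maintain a growing set $\Omega$ that contains its usable special arcs. Initially, $x^*$ is optimal and $|\Omega|=\ell\le b$. Each stage will add at most $2\beta$ arcs to $\Omega$. Since there are at most $K$ stages and $b/\beta\le30K^3/\eta$, a sample avoids $\Omega$ with probability

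$$(1-q)^{|\Omega|}\ge4^{-|\Omega|/\beta}\ge 2^{-O(K^3/\eta)}.\tag{5}$$

Conditioned on this event, it is a $q$-sample of the other special arcs. We now describe a successful stage.

*Step 1.* Require that $Y$ avoids $\Omega$ and that peeling exposes at most $8K^2\beta$ arcs outside $\Omega$. Given the first event, the second has probability at least $1/2$ by Lemma 8. Suppose that nodes remain.

*Step 2.* By minimality, each $e\in Y_0$ has a nonempty set with $f\le0$ that avoids the tails of $Y_0\setminus\{e\}$. An inclusion-minimal such set is critical and contains the tail of $e$. Lemma 4 gives $|Y_0|\le2K$, so $|X|\le5K$.

*Step 3.* Fix a component order for $x^*$, and sort the present arcs of $\mathcal B$ by their earlier ends. Require that the random node is the earlier end of one of the first $\beta$ arcs. This has probability at least $\eta/(60K^3)$. Then fewer than $\beta$ present arcs of $\mathcal B$ have an end in $Q$, so $|\Omega'|\le|\Omega|+\beta$. If no arc of $\mathcal B$ is present, this bound is automatic.

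*Step 4, when $|\Gamma|<\beta$.* Require a supply step at the node given by Lemma 5(b). This has probability at least $1/(10K)$. Replace $x^*$ as in that lemma, and replace $\Omega$ by $\Omega'\cup\Gamma$.

*Step 4, when $|\Gamma|\ge\beta$.* Require a cut step in which $Y'$ avoids $\Omega'$, the event of Lemma 9 occurs, and the algorithm picks the corresponding $a$ and $Z$. By (5) and Lemmas 7 and 9, this has probability at least $2^{-O(K^3/\eta)}$. Replace $x^*$ as in Lemma 5(c), and replace $\Omega$ by $\Omega'$.

In both cases, $\mathrm{def}(x^*)$ falls by at least one and by at least the increase in $\sigma$. The invariant is preserved, so at most $k+1$ successful stages finish the trial. All stages succeed with probability at least $2^{-O(K^4/\eta)}$. The number of usable special arcs is then at most

$$\ell+K\big(2\beta+8K^2\beta+20K^2\beta\big)+k\le\ell+30K^3\beta+k\le\ell+\eta b+61K^3.\qquad\square$$

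**Theorem 2.** *Suppose the relaxed problem is feasible with optimal value $\ell$, and let $\varepsilon\in(0,1]$. A randomized algorithm with running time $2^{O(K^4/\varepsilon)}$ times a polynomial finds, with probability at least $2/3$, a pseudoflow with deficit at most $k$ and at most $(1+\varepsilon)\ell+123K^3$ usable special arcs.*

**Proof.** Start with a pseudoflow of minimum deficit, and put $\eta=\varepsilon/2$. In each round, run independent trials from the best pseudoflow found so far. By Lemma 10, $2^{O(K^4/\varepsilon)}\log(|A|+2)$ trials per round suffice for all of $\lceil\log_2(|A|+2)\rceil$ rounds to succeed with probability at least $2/3$. Each successful round replaces $b$ by at most $\ell+\eta b+61K^3$. At the end,

$$b\le\frac{\ell+61K^3}{1-\eta}+1\le(1+\varepsilon)\ell+123K^3.\qquad\square$$

### 5.5. From Pseudoflows to Interdiction Plans

We can now prove the main result.

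**Theorem 3.** *Consider an acyclic network as in Section 3, an integer budget $R\ge1$, and $\varepsilon\in(0,1]$. There is a randomized algorithm with running time $2^{O(R^4/\varepsilon)}$ times a polynomial in the input size. With probability at least $2/3$, it returns a plan $\gamma$ such that*

$$\Phi(\gamma)\le(1+\varepsilon)\,\mathrm{OPT}(R)\qquad\text{and}\qquad\sum_e r_e\gamma_e\le2\Lambda R.$$

*If the network is terminal-capacitated, the cost is at most $R$.*

**Proof.** Assume $\mathcal A\neq\emptyset$, and let $M=\lceil246(4R+1)^3/\varepsilon\rceil$. Construct $G'$ from $G$ in three steps.

1. Replace infinite capacities by $F+2R+1$. As $G$ is acyclic, this changes no maximum flow under any plan.
2. Replace each special arc by a path of $M$ special arcs followed by one nonspecial arc, all with the capacity of that arc.
3. Add $3M|\mathcal A|$ parallel special arcs $(t,s)$ of capacity one.

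*An optimal plan gives a good pseudoflow.* Apply an optimal plan $\gamma^*$ to $G'$, reducing each subdivided arc on its last piece. Let $x$ be an integral maximum flow that leaves the added arcs $(t,s)$ empty. The added arcs are unusable, because there is no residual $s$–$t$ path. For the same reason, they lie on no residual cycle. By Lemma 1, $x$ has at most $M\cdot\mathrm{OPT}(R)$ usable special arcs.

Fix a component order for $x$. Restore the removed capacity, and fill it with flow on every arc that goes from an earlier component to a later one. Call the result $x^*$. Every prefix is still closed, so no new special arc is usable.

Set $d(s)=\partial x^*(s)$, $d(t)=\partial x^*(t)$, and $d=0$ elsewhere, and put $k=\mathrm{def}(x^*)$. At most $R$ units of flow were added. Hence $k\le R$, both $d(s)$ and $-d(t)$ are nonnegative and lie in $[F-R,F+R]$, and

$$\|y_{x^*}\|_1\le2R.\tag{6}$$

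In the terminal-capacitated case, each added unit has an end at $s$ or $t$, so the bound in (6) improves to $R$.

The algorithm tries all $O(R^3)$ triples $(d(s),d(t),k)$ in these ranges. For each feasible triple, it applies Theorem 2 with accuracy $\varepsilon/2$, noting that $K\le4R+1$. For the correct triple, with probability at least $2/3$, it obtains a pseudoflow $\hat x$ whose number of usable special arcs is at most

$$M\big((1+\varepsilon/2)\,\mathrm{OPT}(R)+\varepsilon/2\big).\tag{7}$$

Since $\|y_{\hat x}\|_1=2\,\mathrm{def}(\hat x)+d(N)$, we also have $\|y_{\hat x}\|_1\le\|y_{x^*}\|_1$.

*The pseudoflow gives a good plan.* The quantity (7) is less than $3M|\mathcal A|$. Therefore $G'(\hat x)$ has no $s$–$t$ path, and the added arcs $(t,s)$ are empty. The support of $\hat x$ is then acyclic, so $\hat x$ decomposes into unit paths from nodes of positive net outflow to nodes of negative net outflow. Paths are stored with multiplicities. There are at most $F+2R$ of them, so no originally uncapacitated arc is saturated.

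Call a path *incomplete* if it does not run from $s$ to $t$. There are at most $\|y_{\hat x}\|_1$ incomplete paths. The other paths form an $s$–$t$ flow $x'$ in $G$. For each capacitated arc $e$ of $G$, let $n_e$ count the incomplete paths that use $e$ or one of its pieces, and set

$$\gamma_e=\min\{n_e,\ u_e-x'_e\}.$$

The arcs met by an incomplete path lie on a directed path of $G$, so the plan costs at most $2\Lambda R$. In the terminal-capacitated case, an incomplete path meets at most one capacitated arc, so the plan costs at most $R$.

Every residual arc of $x'$ after the plan $\gamma$ corresponds to a path in $G'(\hat x)$. Indeed, if $x'_e>0$, then $\hat x$ is positive on all pieces of $e$. If $e$ is capacitated and $x'_e<u_e-\gamma_e$, then $\gamma_e=n_e$, and each piece carries at most $x'_e+n_e<u_e$. Pieces of uncapacitated arcs are unsaturated, as noted above.

It follows that $x'$ is a maximum flow after the plan. Each special arc usable for $x'$ also gives $M$ special arcs usable for $\hat x$. By Lemma 1 and (7),

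$$\Phi(\gamma)\le(1+\varepsilon/2)\,\mathrm{OPT}(R)+\varepsilon/2.$$

Both $\Phi(\gamma)$ and $\mathrm{OPT}(R)$ are integers, so $\Phi(\gamma)\le(1+\varepsilon)\mathrm{OPT}(R)$. The algorithm evaluates all candidate plans by Lemma 1 and returns the best one that meets the stated cost bound. □

**Corollary 1.** *Given a terminal-capacitated acyclic network and an integer $\ell\ge\mathrm{OPT}(R)$, an optimal plan for budget $R$ can be found with probability at least $2/3$ in time $2^{O(R^4(\ell+1))}$ times a polynomial.*

**Proof.** Apply Theorem 3 with $\varepsilon=1/(\ell+1)$. □

## 6. Conclusions and Future Directions

On acyclic networks in which capacity is removed in integer units, the pessimistic problem has a parameterized approximation scheme wherever the special arcs lie. In general the scheme needs a budget factor proportional to $\Lambda$, and Theorem 1 shows that this dependence is necessary under its complexity assumption. Terminal-capacitated networks need no extra budget.

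Our results do not cover the optimistic variant, all-or-nothing deletion of arcs with capacity above one, or capacitated arcs that cannot be interdicted. The dependence on $R$ is too large for direct computation, and we report no experiments. It would be useful to reduce this dependence and to test the moves of Lemma 5 as branching rules in an exact solver.
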